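# Nearly Root-$n$ Estimation of the Tail Index for Tails with an Unknown Power Expansion

Claude

*Autonomous unpublished manuscript*

Even at its optimal sample fraction, Hill's estimator usually converges more slowly than $n^{-1/2}$ by a power of $n$. We let a linear program select a threshold and a linear bias correction together. The data may be independent or geometrically mixing. For every regularly varying tail the error is, with probability tending to one, at most $26B$ times the error bound of the best correction of a given length that amplifies the noise by at most $B$. If the tail is asymptotic to a power and has an expansion to all orders in powers and logarithms, the error is $o_p(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The exponents are unknown and may be complex, and the expansion may diverge. This covers Student and Fréchet samples, moving averages of Student variables, Zipf's law and Gaussian GARCH(1,1) processes, although the estimator is not told the model. Under the expansion assumption on $1-F$, a related procedure estimates polynomially small tail probabilities with the same relative accuracy. Lower bounds show that neither the factor $B$ nor the rate can be essentially improved.

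AMS subject classifications: 62G32, 62G20, 62M10.

Key words and phrases: tail index, sample fraction, bias reduction, oracle inequality, linear recurrence, GARCH.

## 1. INTRODUCTION

Suppose that the observations $X_1,\dots,X_n$ share a distribution function $F$ for which

$$\bar F(x):=1-F(x)=x^{-\alpha}L(x),\qquad \alpha>0, \tag{1.1}$$

with $L$ slowly varying. This is assumed throughout. We want to estimate $\alpha$, or equivalently $\gamma=1/\alpha$.

When $\bar F(x)=cx^{-\alpha}(1+c_1x^{-\beta}+o(x^{-\beta}))$ with $c_1\ne0$, the best number of order statistics gives the estimator of Hill (1975) an error of order

$$n^{-\beta/(\alpha+2\beta)}; \tag{1.2}$$

see Hall (1982). Danielsson, de Haan, Peng and de Vries (2001) showed how to find this number from an independent sample without knowing $\beta$. Another solution is due to Drees and Kaufmann (1998). But the rate itself can be very slow. It is $n^{-2/15}$ for the Student distribution with 11 degrees of freedom, the one case of serious bias in the simulations of Danielsson *et al.*

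The rate (1.2) is optimal if only the order of magnitude of the second term is known (Hall and Welsh, 1984). The models in common use have much more structure. Call $f(u)=\sum_l\pi_l(u)e^{z_lu}$ an *exponential polynomial* if the sum is finite, the exponents $z_l$ are distinct complex numbers and the $\pi_l$ are nonzero polynomials. Its *order* is $\sum_l(1+\deg\pi_l)$, which is the dimension of the span of its translates. A function $T$ is *expandable* if for every $K$ there is an exponential polynomial $f_K$ with

$$T(x)=f_K(\log x)+O(x^{-K}),\qquad x\to\infty. \tag{1.3}$$

It has a *complete expansion* if moreover $T(x)\sim cx^{-\alpha}$ for some $c,\alpha>0$. We ask how accurately $\alpha$ can be estimated when such an expansion exists but nothing else is known about it. The answer is that a single estimator has error $o_p(n^{-1/2+\varepsilon})$, for every $\varepsilon>0$, at each such distribution. This holds for independent and for geometrically mixing data, and it follows from an oracle inequality that needs only (1.1).

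Earlier work has followed two lines. Rules of the type introduced by Lepski (1990) select the threshold under weak assumptions; see Carpentier and Kim (2015), Boucheron and Thomas (2015), Lederer *et al.* (2025), and the survey of Belzile and Davison (2026). They compete with an uncorrected estimator, so their guarantees do not improve on (1.2). Reduced-bias estimators remove the term $x^{-\beta}$ with the help of an estimate of $\beta$; see Peng (1998), Feuerverger and Hall (1999), Beirlant *et al.* (1999), Caeiro *et al.* (2005) and, for time series, de Haan *et al.* (2016). The preprint [27] treats confidence sets when this exponent is unknown. Allouche *et al.* (2024) fit several terms by a neural network and bound its approximation error. To our knowledge, none of the available results gives a nearly parametric rate when the number of terms and their exponents are arbitrary and unknown.

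Our starting point is a device of Danielsson *et al.* They use sample sizes $n_1^2/n$, $n_1$, $n$ in geometric progression. Along these an unknown power becomes a geometric sequence, whose ratio can be read off from the data. A sum of unknown powers becomes, in the same way, the solution of a linear recurrence. We fit the recurrence and never estimate the exponents. The fit is a linear program, and it remains stable when exponents nearly coincide or terms are too small to detect.

Several ingredients come from elsewhere. Eliminating geometric terms by a recurrence is the idea of the transformation of Shanks (1955). Fitting a filter to a noisy signal by convex optimization was developed by Juditsky and Nemirovski (2009) and Harchaoui *et al.* (2015), who also study the price of not knowing the filter. Comparing two linear estimators through their composition is the method of Goldenshluger and Lepski (2008). The use of Mellin transforms for random recursions appears in de Calan *et al.* (1985); for second-order results on their tails see Goldie (1991) and Baek *et al.* (2009).

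## 2. MAIN RESULTS

Fix a nondecreasing $C^\infty$ function $g$ with $g=0$ on $(-\infty,1]$ and $g=1$ on $[e,\infty)$. Let $\nu$ be the law on $[0,1]$ with distribution function $g(e^v)$. The smoothed tail is

$$G(x):=Eg(X_1/x)=\int_0^1\bar F(xe^v)\,\nu(dv). \tag{2.1}$$

For $j=0,1,\dots$ put

$$N_j:=\sum_{t=1}^ng(e^{-j}X_t),\qquad k_j:=nG(e^j),\qquad y_j:=\log\frac{N_j}{N_{j+1}},\qquad \theta_j:=\log\frac{k_j}{k_{j+1}}.$$

By (1.1), $\theta_j\to\alpha$. The statistic $y_j$ is a smoothed form of the estimator of Carpentier and Kim (2015). It takes the place of Hill's estimator with about $k_j$ order statistics. The smoothing will let us treat integer-valued data.

The procedure uses a level $\lambda\ge1$, an integer length $d\ge1$ and a budget $B\ge1$. They may depend on $n$, and we always assume $\lambda=n^{o(1)}$ and $d=o(\log n)$. We consider two sampling schemes.

**(S1)** The observations are independent, and $\lambda\ge3\log\log n$.

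**(S2)** The observations come from a strictly stationary sequence whose strong mixing coefficients obey a fixed geometrically decreasing bound, and $\lambda\ge(\log n)^3$.

The error bar of $y_j$ and its observable version are

$$\sigma_j:=2\sqrt{\lambda/k_{j+1}},\qquad \hat\sigma_j:=2\sqrt{\lambda/N_{j+1}}.$$

A *correction* is a real vector $w=(w_0,\dots,w_d)$ with $\sum w_i=1$. We write $(wy)_j=\sum_iw_iy_{j+i}$ and $(|w|\sigma)_j=\sum_i|w_i|\sigma_{j+i}$, and likewise for other sequences.

Someone who knew $F$ could choose a threshold and a correction together. Call $(J,w,\kappa)$ *valid* if $J\ge0$, $\kappa\le B$, $k_{J+2d+1}\ge9\lambda$ and

$$(|w|\sigma)_j\le\kappa\sigma_j,\qquad |(w\theta)_j-\alpha|\le\kappa\sigma_J\qquad\text{for all }j\ge J. \tag{2.2}$$

Thus $w$ amplifies the noise by at most $\kappa$, and $\kappa\sigma_J$ bounds both the noise and the bias of $(wy)_J$. Our benchmark is

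$$R_n(F):=\inf\{\kappa\sigma_J:\ (J,w,\kappa)\text{ is valid}\}.$$

The usual sample fraction problem corresponds to $w=(1,0,\dots,0)$.

The estimator replaces the bias condition by the requirement that the corrected plot be flat. Let $j_{\max}$ be the largest $j$ with $N_{j+1}\ge6\lambda$. Call $(J,w,\kappa,a)$ *feasible* if $0\le J\le j_{\max}-2d$, $\kappa\le3B$ and

$$(|w|\hat\sigma)_j\le\kappa\hat\sigma_j,\qquad |(wy)_j-a|\le\kappa\hat\sigma_j\qquad\text{for }J\le j\le j_{\max}-d. \tag{2.3}$$

Let $(\hat J,\hat w,\hat\kappa,\hat\alpha)$ minimize $\kappa\hat\sigma_J$ over the feasible quadruples, with ties broken lexicographically. If there is none, set $\hat\alpha=1$. For each $J$ this is a linear program in $O(d)$ variables with a compact feasible set.

**THEOREM 1.** *Under* (S1) *or* (S2),

$$P\{|\hat\alpha-\alpha|\le26\,B\,R_n(F)\}\to1.$$

*Under* (S1) *this probability is, for every $n$, at least $1-2(j_n+1)e^{-3\lambda/8}$, where $j_n:=\min\{j:k_j<\lambda\}$.*

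We apply this first to finite expansions. For an integer $m\ge0$ and positive $\delta,r,C$, let $\mathcal T(m,\delta,r,C)$ be the class of functions $T$ such that

$$|f(u)|\le Ce^{-\delta u},\qquad \left|c^{-1}e^{\alpha u}T(e^u)-1-f(u)\right|\le Ce^{-ru}\qquad(u\ge0). \tag{2.4}$$

Here $\alpha,c\in[1/C,C]$, and $f$ is a real exponential polynomial of order at most $m$ whose exponents have real part at most $-\delta$. If $\bar F\in\mathcal T(m,\delta,r,C)$, then $G\in\mathcal T(m,\delta,r,Ce^C)$, because (2.1) replaces $f$ by an average of its translates.

**THEOREM 2.** *Assume* (S1) *or* (S2). *There are constants $d_0,B_0,C_0$, depending only on $(m,\delta,r,C)$, such that for $d\ge d_0$ and $B\ge B_0$,*

$$P\left\{|\hat\alpha-\alpha|>C_0B\,(\lambda/n)^{r/(\alpha+2r)}\right\}\to0$$

*uniformly over all $F$ with $G\in\mathcal T(m,\delta,r,C)$.*

*Remark* 1. For independent data, with $B$ fixed and $\lambda=3\log\log n$, the rate is $(n^{-1}\log\log n)^{r/(\alpha+2r)}$. Already for $m=0$ the power of $n$ is optimal (Hall and Welsh, 1984), and the iterated logarithm is the price of not knowing $r$ (Carpentier and Kim, 2015). So the $m$ unknown terms do not affect the rate. If $B$ and $d$ increase to infinity, however slowly, one estimator serves all these classes at the cost of the factor $B$.

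Letting $r$ grow gives our main result.

**COROLLARY 3.** *Take $B=d=\lceil\log\log n\rceil$ and $\lambda=(\log n)^3$, and assume* (S1) *or* (S2). *If $\bar F$ or $G$ has a complete expansion, then*

$$n^{1/2-\varepsilon}(\hat\alpha-\alpha)\xrightarrow{p}0\qquad\text{for every }\varepsilon>0.$$

*The same holds for $1/\hat\alpha$ as an estimator of $\gamma$.*

The tail index is mostly wanted for estimating a small probability $\bar F(x_n)$. At the present level of accuracy the higher terms matter at $x_n$ too, so we extrapolate the recurrence itself. Keep $d$ and $\lambda$ as in Corollary 3. Put $j^*=\lfloor\log x_n\rfloor$ and $\Lambda=(2j^*+1)^{2d}$, and let $N'_j$ count the observations above $x_ne^{j-j^*}$. Write $S$ for the shift, $(S\phi)_j=\phi_{j+1}$. Let $\mathcal R$ be the set of real sequences $\phi$ with $q(S)\phi=0$ for some monic polynomial $q$ of degree $d$ whose zeros lie in the closed unit disc.

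Call $J$ *usable* if $0\le J\le j^*$ and $N'_{J+2d}\ge6\lambda$. For such $J$ put $s_J=(\lambda/N'_{J+2d})^{1/2}$, and choose $\phi^J\in\mathcal R$ to minimize, to within $1/n$,

$$\max_{J\le j<J+2d}|\phi_j-\log(N'_j/n)|.$$

Take the smallest usable $J$ such that $|\phi^J_{j^*}-\phi^I_{j^*}|\le8\Lambda s_I$ for all usable $I\ge J$, and set $\hat p=\exp\phi^J_{j^*}$. If no $J$ is usable, set $\hat p=1$.

**THEOREM 4.** *Assume* (S1) *or* (S2), *and let $\bar F$ have a complete expansion. If $n^{b_1}\le x_n\le n^{b_2}$ for some constants $0<b_1<b_2$, then*

$$n^{1/2-\varepsilon}\left(\frac{\hat p}{\bar F(x_n)}-1\right)\xrightarrow{p}0\qquad\text{for every }\varepsilon>0.$$

Since $b_2$ is arbitrary, $x_n$ may lie far beyond the largest observation.

The next theorem shows that the factor $B$ in Theorem 1 is needed, apart from $\sqrt\lambda$. It also shows that in Corollary 3 no fixed sequence $\varepsilon_n\to0$ can replace $\varepsilon$.

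**THEOREM 5.** *Let $\tilde\alpha_n$ be any estimators based on $n$ independent observations.*

(a) *There are absolute constants $B_1,c_0>0$ with the following property. If $B_1\le B\le n^{1/5}$, then for all large $n$ there is an $F$, depending on $n$, such that $\bar F$ has a complete expansion and*

$$P\{|\tilde\alpha_n-\alpha|>c_0\lambda^{-1/2}B\,R_n(F)\}\ge3/8.$$

(b) *For every sequence $\varepsilon_n\to0$ there is a fixed $F$ such that $\bar F$ has a complete expansion and*

$$\limsup_{n\to\infty}P\{|\tilde\alpha_n-\alpha|>n^{-1/2+\varepsilon_n}\}\ge3/8.$$

Finally, complete expansions arise from the usual mechanisms that produce heavy tails.

**THEOREM 6.** (a) *Let $X$ and $Y$ be independent. If the four functions $P(\pm X>x)$ and $P(\pm Y>x)$ have complete expansions, so do $P(\pm(X+Y)>x)$.*

(b) *Let $X$ be integer-valued, with $P(X=i)\sim ci^{-\alpha-1}$ for some $c>0$. If $P(X=i)$ satisfies* (1.3) *along the integers for every $K$, then $G$ has a complete expansion.*

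(c) *Let $(A_t,Q_t)$ be i.i.d. pairs of positive variables with finite moments of all positive orders. Suppose that $A_1$ has a density and $EA_1^\tau=1$ for some $\tau>0$. Let $V$ have the stationary law of $V_t=A_tV_{t-1}+Q_t$. Let $Z$ be independent of $V$, with all moments finite and $P(Z>0)>0$. For $X=V^\mu Z$ with $\mu>0$, the function $G$ has a complete expansion with $\alpha=\tau/\mu$. If $Z$ is standard normal, so does $\bar F$.*

## 3. PROOFS

The first lemma applies to both $N_j$ and $N_j'$.

**LEMMA 7.** *Let $1\ge g_0\ge g_1\ge\dots\ge0$ be functions, possibly depending on $n$, with $g_j=0$ on $(-\infty,e^j]$. Put $N_j=\sum_tg_j(X_t)$, $k_j=EN_j$, $j_n=\min\{j:k_j<\lambda\}$ and*

$$E_n:=\left\{|N_j-k_j|\le\sqrt{\lambda(k_j\vee\lambda)}\ \text{ for }0\le j\le j_n\right\}.$$

(1) *Under* (S1) *or* (S2), *$P(E_n)\to1$. Under* (S1), *$P(E_n^c)\le2(j_n+1)e^{-3\lambda/8}$.*

(2) *On $E_n$, $k_j\ge9\lambda$ implies $N_j\ge6\lambda$, and $N_j\ge6\lambda$ implies*

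$$\tfrac12\le N_j/k_j\le\tfrac32,\qquad|\log(N_j/k_j)|\le\sqrt{\lambda/N_j}.$$

*Proof.* Since $k_j\le n\bar F(e^j)$, we have $j_n=O(\log n)$. Under (S1), $\operatorname{Var}N_j\le k_j$, and Bernstein's inequality bounds the probability of failure at each $j$ by $2e^{-3\lambda/8}\le2(\log n)^{-9/8}$.

Under (S2), the covariance of $g_j(X_1)$ and $g_j(X_{1+h})$ is at most $k_j/n$. It is also at most four times the mixing coefficient at lag $h$. Use the first bound up to a large multiple of $\log n$ and the second beyond it. This gives $\operatorname{Var}N_j=O(k_j\log n+1)$. By Chebyshev's inequality, $P(E_n^c)=O((\log n)^2/\lambda)\to0$.

Now suppose that $E_n$ holds. If $k_j\ge9\lambda$, then $N_j\ge k_j-\sqrt{\lambda k_j}\ge6\lambda$. For $j\ge j_n$ we have $N_j\le N_{j_n}<2\lambda$. So $N_j\ge6\lambda$ forces $j<j_n$ and $|N_j-k_j|\le\sqrt{\lambda k_j}$. It follows that $k_j\ge4\lambda$ and $|N_j/k_j-1|\le1/2$. The last claim follows from $|\log(a/b)|\le|a-b|/\sqrt{ab}$. ∎

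*Proof of Theorem* 1. We work on $E_n$. For $j\le j_{\max}$, Lemma 7 gives

$$|y_j-\theta_j|\le\hat\sigma_j,\qquad \sqrt{2/3}\,\sigma_j\le\hat\sigma_j\le\sqrt2\,\sigma_j.$$

Let $(J,w,\kappa)$ be valid. Then $J\le j_{\max}-2d$. Since $\sigma_j$ is nondecreasing, for $J\le j\le j_{\max}-d$ we get

$$(|w|\hat\sigma)_j\le\sqrt3\,\kappa\hat\sigma_j,\qquad |(wy)_j-\alpha|\le(|w|\hat\sigma)_j+\kappa\sigma_j\le3\kappa\hat\sigma_j.$$

Hence $(J,w,3\kappa,\alpha)$ is feasible, and

$$\hat\kappa\hat\sigma_{\hat J}\le3\kappa\hat\sigma_J. \tag{3.1}$$

Put $I=\max(J,\hat J)\le j_{\max}-2d$ and apply both corrections:

$$Y:=\sum_{i=0}^d\sum_{l=0}^dw_i\hat w_l\,y_{I+i+l}.$$

Both quadruples satisfy (2.3) at $I,\dots,I+d$. Summing in the two possible orders gives

$$|Y-\alpha|\le\sum_l|\hat w_l|\,|(wy)_{I+l}-\alpha|\le3\kappa(|\hat w|\hat\sigma)_I\le3\kappa\hat\kappa\hat\sigma_I,$$

$$|Y-\hat\alpha|\le\sum_i|w_i|\,|(\hat wy)_{I+i}-\hat\alpha|\le\hat\kappa(|w|\hat\sigma)_I\le3\kappa\hat\kappa\hat\sigma_I.$$

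Thus $|\hat\alpha-\alpha|\le6\kappa\hat\kappa\hat\sigma_I$. If $I=J$, use $\hat\kappa\le3B$. If $I=\hat J$, use (3.1) and $\kappa\le B$. In both cases

$$|\hat\alpha-\alpha|\le18B\kappa\hat\sigma_J\le26B\kappa\sigma_J.$$

Take the infimum over the valid triples. ∎

**LEMMA 8.** (1) *Let $T\in\mathcal T(m,\delta,r,C)$. There are $D,u_0,C_1$, depending only on $(m,\delta,r,C)$, and a real exponential polynomial $h$, such that for $u\ge u_0$,*

$$\tfrac12\le c^{-1}e^{\alpha u}T(e^u)\le2,\qquad|\log T(e^u)-\log c+\alpha u-h(u)|\le C_1e^{-ru}.$$

*Moreover $\sum_iw_ih(u+i)\equiv0$ for a real polynomial $w(z)=\sum w_iz^i$ of degree at most $D$, with $w(1)=1$, $\sum|w_i|\le C_1$ and all zeros in the unit disc.*

(2) *A bounded real function with a complete expansion belongs, for every $r>0$, to $\mathcal T(m,\delta,r,C)$ for some $m,\delta,C$.*

*Proof.* (1) Put $H=\lceil r/\delta\rceil$ and $h=\sum_{i=1}^H(-1)^{i-1}f^i/i$. The inequalities follow from (2.4) and Taylor's formula for the logarithm. The order of a product is at most the product of the orders. So $h$ has order at most $D=m+\dots+m^H$, and its exponents have real part at most $-\delta$.

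For each term $\pi(u)e^{zu}$ of $h$, list the number $e^z$ with multiplicity $1+\deg\pi$. Call the resulting list $(\zeta_l)$, and set

$$w(z)=\prod_l\frac{z-\zeta_l}{1-\zeta_l}.$$

The list is closed under conjugation, so $w$ is real. It annihilates $h$, and $\sum|w_i|\le(2/(1-e^{-\delta}))^D$.

(2) Take $K\ge\alpha+r$ in (1.3), with $f_K$ real, and put $f(u)=c^{-1}e^{\alpha u}f_K(u)-1$. This exponential polynomial tends to zero. A nonzero trigonometric polynomial does not tend to zero, so inspection of the leading terms shows that all exponents of $f$ have negative real part. Then (2.4) holds for $\delta$ small and $C$ large. ∎

*Proof of Theorem* 2. Apply Lemma 8 to $G$. Let $d_0=D$, and pad $w$ with zeros to obtain a correction. For $j\ge u_0$,

$$|\theta_j-\alpha-h(j)+h(j+1)|\le2C_1e^{-rj},\qquad\text{so}\qquad|(w\theta)_j-\alpha|\le2C_1^2e^{-rj}.$$

Also $\sigma_{j+i}\le2e^{Ci/2}\sigma_j$. Therefore $(|w|\sigma)_j\le B_0\sigma_j$ with $B_0=2C_1e^{CD/2}$.

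Let $J$ be the smallest integer $J\ge u_0$ with $2C_1^2e^{-rJ}\le\sigma_J$. Uniformly over the class, $\sigma_j\asymp(\lambda/n)^{1/2}e^{\alpha j/2}$ for $j\ge u_0$. Hence

$$\sigma_J\asymp(\lambda/n)^{r/(\alpha+2r)},\qquad k_{J+2d+1}/\lambda\asymp\sigma_J^{-2}e^{-2\alpha d}\to\infty,$$

where we used $\lambda=n^{o(1)}$ and $d=o(\log n)$. So $(J,w,B_0)$ is valid for large $n$, and $R_n(F)\le B_0\sigma_J$. The bound $j_n=O(\log n)$ is uniform over the class, and thus so is $P(E_n)\to1$. On $E_n$ the inequality of Theorem 1 gives the claim. ∎

*Proof of Corollary* 3. By (2.1), a complete expansion of $\bar F$ gives one of $G$. Choose $r$ with $r/(\alpha+2r)>1/2-\varepsilon$. By Lemma 8(2), Theorem 2 applies for large $n$, because $B,d\to\infty$. Both $B$ and $\lambda$ are $n^{o(1)}$. ∎

**LEMMA 9.** *Suppose that $\prod_{l=1}^D(S-\zeta_l)\phi=0$ with all $|\zeta_l|\le1$. Then $|\phi_j|\le(2j+1)^D\max_{0\le i<D}|\phi_i|$ for all $j\ge0$.*

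*Proof.* By Newton's interpolation formula, modulo $\prod_l(z-\zeta_l)$,

$$z^j\equiv\sum_{l=0}^{D-1}a_l\prod_{i=1}^l(z-\zeta_i).$$

Here $a_l$ is the sum of all monomials of degree $j-l$ in $\zeta_1,\dots,\zeta_{l+1}$, and $a_l=0$ for $l>j$. So $|a_l|\le\binom jl$. The absolute values of the coefficients of the $l$th product sum to at most $2^l$. Substitute $S$ for $z$, apply both sides to $\phi$ at index $0$, and use $\sum_{l<D}\binom jl2^l\le(2j+1)^D$. ∎

*Proof of Theorem* 4. Fix $0<\eta<\min(b_1,1/\alpha)$ and put $J_0=\lceil\eta\log n\rceil$. Let $u_j=\log x_n+j-j^*$ and $\ell_j=\log\bar F(e^{u_j})$. Apply Lemma 8 to $\bar F$ with $r=2/\eta$. The sequence $\phi_j=\log c-\alpha u_j+h(u_j)$ is annihilated by $(S-1)^2w(S)$. So for large $n$ we have $\phi\in\mathcal R$, and $|\phi_j-\ell_j|\le1/n$ for all $j\ge J_0$.

Work on the event $E_n$ for the counts $N'_j$. Since $EN'_{J_0+2d}=n^{1-\alpha\eta+o(1)}$, the index $J_0$ is usable for large $n$. Let $J\ge J_0$ be usable. On the window $J\le j<J+2d$, Lemma 7 gives $|\log(N'_j/n)-\ell_j|\le s_J$. By the choice of $\phi^J$, on this window

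$$|\phi^J_j-\phi_j|\le2s_J+3/n\le3s_J.$$

The difference $\phi^J-\phi$ is annihilated by a polynomial of degree $2d$ with zeros in the closed unit disc. Lemma 9, started at $J$, therefore gives

$$|\phi^J_{j^*}-\ell_{j^*}|\le3\Lambda s_J+1/n\le4\Lambda s_J.$$

As $s_J$ is nondecreasing, $J_0$ satisfies the selection condition. The selected index is thus at most $J_0$, and

$$|\log\hat p-\log\bar F(x_n)|\le12\Lambda s_{J_0}.$$

Finally, $\log\Lambda=O((\log\log n)^2)$ and $s_{J_0}=n^{-1/2+\alpha\eta/2+o(1)}$. Take $\eta<2\varepsilon/\alpha$. ∎

*Proof of Theorem* 5. We specify distributions by the hazard rate of $\log X$ on $[0,\infty)$. For hazard rates $h,h'\ge1$, the Kullback–Leibler divergence is

$$\int_0^\infty e^{-\int_0^uh}\left(h\log\frac h{h'}-h+h'\right)du\le\int_0^\infty e^{-u}(h-h')^2\,du. \tag{3.2}$$

Suppose that the right side is at most $1/(8n)$. By Pinsker's inequality, the two laws of the sample are then within $1/4$ in total variation. If their tail indices differ by more than $2t$, the two probabilities of $|\tilde\alpha_n-\alpha|>t$ sum to at least $3/4$.

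(a) Put $\eta=8/B$, $a=B^2/(32\sqrt n)\le n^{-1/10}$ and $J_1=\lceil2\log B\rceil$. Choose $B_1$ so large that $\eta\le\eta J_1\le1$. Let $F_0$ and $F_1$ have the hazard rates

$$h_0(u)=1+ae^{-\eta u},\qquad h_1(u)=h_0(u\wedge J_1).$$

Both tails have complete expansions. Their indices are $1$ and $1+ae^{-\eta J_1}\ge1+a/e$. The right side of (3.2) is at most $2a^2\eta^2e^{-J_1}\le1/(8n)$. So under one of the two distributions the error exceeds $a/6$ with probability at least $3/8$. It remains to prove, with an absolute constant, that

$$R_n(F_i)=O\big(B\sqrt{\lambda/n}\big),\qquad i=0,1. \tag{3.3}$$

Both hazard rates are at most $2$, so $k_j\ge ne^{-2(j+1)}$. The requirement $k_{J+2d+1}\ge9\lambda$ therefore holds for all $J\le J_1$ when $n$ is large.

Under $F_1$ we have $\theta_j=\alpha$ for $j\ge J_1$. So $(J_1,(1,0,\dots,0),1)$ is valid. Since $aJ_1\to0$, the bound $k_{J_1+1}\ge ne^{-(1+a)(J_1+2)}$ gives (3.3).

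Under $F_0$ take $J=0$ and $\kappa=B$. With $q=e^{-\eta}$, take $w=(-q,1,0,\dots,0)/(1-q)$. Since $\sigma_{j+1}\le e\sigma_j$ and $1-q\ge\eta/2$, we have $(|w|\sigma)_j\le B\sigma_j$. To bound the bias, define

$$\Phi(z)=\log\int_0^1\exp\left(-v-z\,\frac{1-e^{-\eta v}}\eta\right)\nu(dv),\qquad\Theta(z)=1+z\,\frac{1-q}\eta+\Phi(z)-\Phi(qz).$$

By (2.1), $\theta_j=\Theta(aq^j)$, and $\Theta(0)=1$. Up to sign, $\Phi''$ and $\Phi'''$ are central moments of a variable in $[0,1]$, so they are bounded by $1$. Hence

$$|\Theta''(z)|=|\Phi''(z)-q^2\Phi''(qz)|\le3\eta\qquad(0\le z\le1).$$

With $z=aq^j$, the error formula for linear interpolation gives

$$|(w\theta)_j-1|=\frac{|\Theta(qz)-q\Theta(z)-(1-q)\Theta(0)|}{1-q}\le\tfrac32\eta a^2\le\frac B{\sqrt n}\le B\sigma_0.$$

The triple is valid, and $\sigma_0\le2e^2\sqrt{\lambda/n}$. This proves (3.3).

(b) Enlarging $\varepsilon_n$ if necessary, assume that $n^{\varepsilon_n}\to\infty$. For a sequence $n_1<n_2<\cdots$ put

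$$\delta_i=3n_i^{-1/2+\varepsilon_{n_i}},\qquad u_i=\log(8n_i\delta_i^2).$$

Since $\log(72n^{2\varepsilon_n})=o(\log n)$, we can choose the $n_i$ so that $u_i\ge1$ and $\delta_i\le2^{-i}e^{-iu_i}$. For $\omega\in\{0,1\}^{\mathbb N}$, let $F_\omega$ have hazard rate $1+\sum_i\omega_i\delta_i1_{\{u\ge u_i\}}$. With $\alpha_\omega=1+\sum\omega_i\delta_i$,

$$-\log\bar F_\omega(e^u)=\alpha_\omega u-\sum_i\omega_i\delta_iu_i+\sum_i\omega_i\delta_i(u_i-u)_+.$$

For every $r\ge1$ the last sum is at most $e^{-ru}\sum_i\delta_ie^{ru_i}=O(e^{-ru})$. So $\bar F_\omega$ has a complete expansion.

Changing $\omega_i$ changes the index by $\delta_i$, and the bound (3.2) is then $\delta_i^2e^{-u_i}=1/(8n_i)$. If the $\omega_i$ are independent fair bits, the mean over $\omega$ of $P_\omega\{|\tilde\alpha_{n_i}-\alpha_\omega|>\delta_i/3\}$ is therefore at least $3/8$ for every $i$. By Fatou's lemma, the upper limit of these probabilities is at least $3/8$ for some $\omega$. ∎

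*Proof of Theorem* 6. Sums and products of expandable functions are expandable.

(a) By symmetry it suffices to treat the right tail. We have

$$P(X+Y>x)=E[\bar F_X(x-Y);Y\le x/2]+E[\bar F_Y(x-X);X\le x/2]+\bar F_X(x/2)\bar F_Y(x/2).$$

By dominated convergence this is asymptotic to $\bar F_X(x)+\bar F_Y(x)$. The third term is expandable, and the first two have the same form. So we need only expand the first.

In that term $x-Y\ge x/2$. At a cost of $O(x^{-K})$ we may therefore replace $\bar F_X$ by a finite expansion whose terms tend to zero. The result is a linear combination of terms $x^{-s}(\log x)^lE\varphi(Y/x)$, where

$$\varphi(v)=(1-v)^{-s}\log^{l'}(1-v)\,1_{\{v\le1/2\}},\qquad\operatorname{Re}s>0.$$

Integration by parts gives

$$E\varphi(Y/x)=\varphi(0)-\varphi(\tfrac12)P(Y>x/2)+\int_0^{1/2}\varphi'(v)P(Y>xv)\,dv-\int_0^\infty\varphi'(-v)P(-Y>xv)\,dv.$$

On $v\ge1/2$ the expansion of $P(-Y>xv)$ can be integrated term by term. What remains has the form $\int_0^{1/2}\psi(v)T(xv)\,dv$, with $\psi$ smooth and $T$ an expandable tail.

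Fix an integer $K$, and write $\psi$ as a polynomial plus a remainder $\psi_1(v)=O(v^{K+1})$. A monomial $v^i$ contributes $x^{-i-1}\int_0^{x/2}y^iT(y)\,dy$, which is expandable by termwise integration. For the remainder, choose $f_K$ in (1.3) with the real parts of its exponents in $[-K,0)$. Then $|T(y)-f_K(\log y)|\le C(y^{-K}+y^{-K-1})$ for all $y>0$. Hence

$$\int_0^{1/2}\psi_1(v)T(xv)\,dv=\int_0^{1/2}\psi_1(v)f_K(\log x+\log v)\,dv+O(x^{-K}).$$

The integral on the right is an exponential polynomial in $\log x$.

(b) For an integer $K>\alpha+1$ let $\varphi(y)=f_K(\log y)g(y/x)$. Then $G(x)=\sum_i\varphi(i)+O(x^{1-K})$. The function $\varphi$ is smooth, vanishes for $y\le x$, and satisfies $\int|\varphi^{(K)}|=O(x^{-K})$. The Euler–Maclaurin formula has no boundary terms here, and gives

$$\sum_i\varphi(i)=x\int_1^\infty f_K(\log x+\log v)g(v)\,dv+O(x^{-K}).$$

The main term is an exponential polynomial in $\log x$, and it is asymptotic to a positive multiple of $x^{-\alpha}$.

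(c) Under these assumptions $P(V>x)\sim cx^{-\tau}$ with $c>0$ (Kesten, 1973; Goldie, 1991). By the lemma of Breiman (1965), $\bar F(x)\sim cEZ_+^\alpha\,x^{-\alpha}$. It remains to prove expandability.

Call a function *tame* on an open vertical strip if it is meromorphic there and, on each closed substrip of finite width, has finitely many poles and at most polynomial growth as $|\operatorname{Im}s|\to\infty$. The function $M(s)=EV^s$ is analytic and tame on $0<\operatorname{Re}s<\tau$. We show that it has a tame extension to $\operatorname{Re}s>0$.

Take $(A,Q)$ independent of $V$ and put $W=AV$, so that $W+Q$ has the law of $V$. The functions $M_l(s)=E[Q^lW^s;W>1]$ are analytic and tame on $\operatorname{Re}s<\tau$. For $0<\operatorname{Re}s<\tau$,

$$M_l(s)=E[A^sQ^l]\,M(s)-E[Q^lW^s;W\le1]. \tag{3.4}$$

On $\{W>1\}$, expand $(W+Q)^s$ in powers of $Q$ up to order $K$. Taking expectations gives, in the same strip,

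$$(1-EA^s)M(s)=\sum_{l=1}^K\binom slM_l(s-l)+H_K(s). \tag{3.5}$$

Here $H_K(s)$ is the sum of $E[(W+Q)^s-W^s;W\le1]$ and the expected Taylor remainder on $\{W>1\}$. That remainder is bounded by

$$C_K(1+|s|)^{K+1}Q^{K+1}(W+Q)^{(\operatorname{Re}s-K-1)_+}.$$

So $H_K$ is analytic and tame on $0<\operatorname{Re}s<\tau+K+1$.

Since $A$ has a density, the Riemann–Lebesgue lemma gives $EA^s\to0$ as $|\operatorname{Im}s|\to\infty$. By equicontinuity in $\operatorname{Re}s$, this is uniform on closed substrips of $\operatorname{Re}s>0$ of finite width. Thus $1/(1-EA^s)$ is tame on $\operatorname{Re}s>0$.

Suppose now that $M$ has a tame extension to $0<\operatorname{Re}s<R$, where $R\ge\tau$. By (3.4), every $M_l$ has one to $\operatorname{Re}s<R$. By (3.5) with $K\ge R$, $M$ has one to $0<\operatorname{Re}s<R+1$. Induction proves the claim.

For $0<\operatorname{Re}s<\alpha$,

$$\int_0^\infty x^{s-1}G(x)\,dx=\frac{M(\mu s)\,EZ_+^s}{s}\int_1^ev^{-s}g'(v)\,dv. \tag{3.6}$$

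The right side is tame on $\operatorname{Re}s>0$. On closed substrips it decays faster than any power of $|\operatorname{Im}s|$, because $g'$ is smooth with compact support. In the Mellin inversion formula, move the line of integration to a line $\operatorname{Re}s=K$ that contains no pole. The finitely many residues form an exponential polynomial in $\log x$, and the remaining integral is $O(x^{-K})$.

The Mellin transform of $\bar F$ is the right side of (3.6) without the last integral. For normal $Z$, the function $\bar F$ is continuous and $EZ_+^s=2^{s/2-1}\pi^{-1/2}\Gamma((s+1)/2)$ decays exponentially on strips. So the same argument applies. ∎

## 4. EXAMPLES

### 4.1. *The Models of the Original Simulation Study*

Corollary 3 and Theorem 4 apply to every model simulated by Danielsson *et al.* (2001).

The Student tail is $x^{-\alpha}$ times a power series in $x^{-2}$. The Fréchet tail $1-\exp(-x^{-\alpha})$ is a power series in $x^{-\alpha}$. Finite moving averages of Student variables are covered by Theorem 6(a), and they satisfy (S2) because their dependence has finite range. The stochastic volatility model of that paper has a Student marginal. It is a function of a Gaussian AR(1) process and an independent i.i.d. sequence, so it also satisfies (S2).

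Table I compares the exponent $b$ in the rate $n^{-b}$.

**TABLE I. Rate Exponents**

| Model | $\alpha$ | $\beta$ | Optimal sample fraction, (1.2) | Corollary 3 |
|---|---|---|---|---|
| Student(1) | 1 | 2 | 2/5 | every $b<1/2$ |
| Student(4) | 4 | 2 | 1/4 | every $b<1/2$ |
| Student(11) | 11 | 2 | 2/15 | every $b<1/2$ |
| Fréchet | $\alpha$ | $\alpha$ | 1/3 | every $b<1/2$ |
| MA(1), stochastic volatility | 3 | 2 | 2/7 | every $b<1/2$ |

### 4.2. *GARCH Processes and Count Data*

Consider

$$X_t=\sqrt{V_t}\,Z_t,\qquad V_{t+1}=a_0+(a_1Z_t^2+a_2)V_t,$$

where the $Z_t$ are i.i.d. standard normal, $a_0,a_1>0$, $a_2\ge0$ and $E\log(a_1Z_1^2+a_2)<0$. The stationary solution is geometrically $\beta$-mixing (Francq and Zakoïan, 2006), so (S2) holds. The function $s\mapsto E(a_1Z_1^2+a_2)^s$ is continuous, is below $1$ for small $s>0$, and tends to infinity. It therefore equals $1$ at some $\tau>0$, and Theorem 6(c) applies with $\mu=1/2$.

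So the tail index $2\tau$ and the marginal tail probabilities of Theorem 4 are estimated at a nearly parametric rate, by procedures that do not fit a GARCH model. The poles produced by (3.5) can be complex or multiple, which is why (1.3) allows complex exponents and logarithms.

For independent counts, Theorem 6(b) and Corollary 3 cover Zipf's law. They also cover the Yule–Simon law, whose probabilities are ratios of gamma functions and are expanded by Stirling's series.

### 4.3. *Scope*

Corollary 3 and Theorem 4 are statements about each fixed distribution; the uniform statement is Theorem 2. They require the leading term of the tail to be a pure power. For a tail such as $x^{-\alpha}\log x$, only Theorem 1 is available. We obtain rates, not limit distributions. The constants grow quickly with the number of terms removed, and the tuning sequences were chosen to keep the proofs short. We have not studied the sample size at which the gain over (1.2) becomes visible.
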